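# An exact curvature threshold for bi-level MDO architectures without cross derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level multidisciplinary design optimization (MDO) architectures can solve their lower level problem by block optimizations in which each discipline differentiates its constraints with respect to its own variables only. David, Gallard and Rondepierre justify this by first order separability (FOS): the neglected cross derivatives vanish at the solution. This paper determines how far the idea can be taken.

We study the local solution of uniformly regular problems with a known active set. On the tangent space at the solution, the objective has curvature at least 1, and the constraints, weighted by their multipliers, are convex with total curvature at most $\kappa$. Let $\vartheta\ge2$ be the Lovász number of the complement of the coupling graph $\Gamma$. Set $\kappa_\Gamma=4\vartheta/(\vartheta-1)^2$ if $\vartheta\le3$, and $\kappa_\Gamma=\vartheta/(\vartheta-2)$ otherwise.

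Under FOS, an architecture without cross derivatives can have a worst-case number of calls to the disciplines that is independent of the dimension if and only if $\kappa<\kappa_\Gamma$. From the threshold on, this number grows at least linearly with the block size, even for randomized architectures and convex quadratic problems. If $m=1-\kappa/\kappa_\Gamma\in(0,1/2]$, the optimal dimension-free cost of a small relative error $\varepsilon$ has order $m^{-1}\log(1/\varepsilon)$. If $m>0$ and FOS holds only up to a defect $\delta\to0$, the best error attainable at dimension-free cost is asymptotic to $\delta/m$. A four-variable example also shows that block coordinate descent can fail to converge below the threshold when FOS holds at the solution only.

**Keywords:** Multidisciplinary Optimization (MDO), Bi-level optimization, Block Coordinate Descent (BCD), Oracle complexity, Lovász number

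## 1 Introduction

An MDO architecture turns a design problem with several coupled disciplines into one or more optimization problems [11]. Monolithic architectures, such as the Multidisciplinary Feasible (**MDF**) architecture, are efficient when the complete coupled Jacobian is available. Distributed architectures try to work with only a part of it.

David, Gallard and Rondepierre [3] propose a bi-level architecture of the second kind. Once the shared variables are fixed, its lower level problem is

$$\min_{x\in\mathcal X_1\times\dots\times\mathcal X_p} f(x,\Psi(x))\quad\text{s.t.}\quad g_i(x_i,\Psi(x))\le0,\quad i=1,\dots,p,\tag{$\mathcal P_{low}$}$$

where $\Psi$ returns the coupling variables at equilibrium. Their BCD-MDF algorithm optimizes the blocks $x_i$ in turn, and block $i$ enforces only $g_i$. The *cross derivatives*, those of $g_i(x_i,\Psi(x))$ with respect to $x_j$ for $j\ne i$, are never used. Local convergence is stated in [3, Proposition 3.3] under first order separability (**FOS**), which requires these derivatives to vanish at the solution. The same paper reports a benchmark on which the cost barely changes with the number of local variables, and suggests relaxing FOS to an approximate condition.

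This raises two questions. When does FOS allow any architecture without cross derivatives to have a cost independent of the dimension? How much accuracy is lost when FOS holds only approximately?

The main contribution of this paper is an exact answer to both, for the regular and tangentially convex problems of Definition 2.1. The answer depends on the ratio $\kappa$ between the curvature of the constraints and that of the objective. A dimension-free cost is possible precisely below a threshold $\kappa_\Gamma$ determined by a Lovász number. The threshold is $8$ for two disciplines, and $p/(p-2)$ for $p\ge3$ fully coupled ones. We also determine the order of the optimal cost as $\kappa$ approaches the threshold, and the exact factor by which a small violation of FOS is amplified. The lower bounds hold for architectures with unlimited memory, computation and randomness.

Several earlier works are close to these questions. Convergence of BCD over a product of convex sets is studied in [6]. With coupled constraints the blocks play a game, in which monotonicity is the usual route to convergence [16]. Parise and Ozdaglar [14] give sufficient conditions for monotonicity in terms of norms and eigenvalues of a network. Hart and Mas-Colell [7] show that uncoupled dynamics can fail to converge, but their result does not cover a central coordinator with memory.

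Dimension-dependent lower bounds are classical for methods that use function values only [12]. The closest recent result is due to Dereziński, Epperly and Meyer [4]: without the transpose, solving an orthogonal linear system takes a number of products proportional to its size. These results do not locate the transition between easy and hard block problems.

We borrow the conditioning of a random rotation from [4] and the reduction to block Krylov spaces from Chewi et al. [2]. The obstruction to acceleration caused by a spectral disc is also known, see [1]. The new ingredients are a sharp matrix inequality (Proposition 2.2) and a family of convex problems that turns its equality case into lower bounds for all architectures without cross derivatives.

Section 2 defines the problems, the architectures and the threshold, and gives the four-variable example. Section 3 proves the lower bounds and the matching convergence result, followed by two variants. Section 4 applies the results to common coupling structures.

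## 2 From BCD-MDF to general block architectures

### 2.1 Lower level framework

Norms are Euclidean norms or the associated operator norms. Write
$$F(x)=f(x,\Psi(x)),\qquad c_i(x)=g_i(x_i,\Psi(x)),\qquad c=(c_1,\dots,c_p).$$
Let $P_i$ be the orthogonal projector onto block $i$. Let $B(x)$ be the block diagonal matrix with blocks $B_i(x)=\partial c_i/\partial x_i(x)$.

Assume that $(\mathcal P_{low})$ has a unique solution $x^*$, with Karush-Kuhn-Tucker (KKT) multiplier $\lambda^*$. Denoting Jacobians by $\nabla$, define
$$E=\nabla c(x^*)-B(x^*),\qquad G_i=\nabla^2(\lambda_i^{*\top}c_i)(x^*),\qquad T=\ker B(x^*).$$
FOS at $x^*$, which is identity (11) of [3], means that $E=0$. In that case $T$ is the tangent space of the constraints.

The *coupling graph* $\Gamma$ is a simple undirected graph on $\{1,\dots,p\}$ with at least one edge.

**Definition 2.1 (Problem class).** Let $\kappa>0$, $\delta\ge0$ and $\beta\ge1$. A problem belongs to $\mathcal C_\beta(\Gamma,\kappa,\delta)$ if the following conditions hold.

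- **(A1) Regularity.** The ball of center $x^*$ and radius $1/\beta$ lies in $\mathcal X=\prod_i\mathcal X_i$. On this ball $F$ and $c$ are $C^3$, with derivatives of orders 1 to 3 bounded by $\beta$. Moreover $c(x^*)=0$, $\lambda^*>0$, $\|\lambda^*\|\le\beta$ and $B(x^*)B(x^*)^\top\succeq\beta^{-2}I$.
- **(A2) Coupling.** Each $c_i$ depends only on $x_i$ and on the blocks adjacent to $i$ in $\Gamma$.
- **(A3) Curvature.** As quadratic forms on $T$, we have $\nabla^2F(x^*)\succeq I$, $G_i\succeq0$ for every $i$, and $\sum_iG_i\preceq\kappa I$.
- **(A4) Separability defect.** $\|E^\top\lambda^*\|\le\delta$ and $\|E\|\le\beta\delta$.

The block dimensions are arbitrary, and $\delta=0$ is FOS. Inactive constraints have been discarded, as in the local analysis of [3]. The constant 1 in (A3) is a normalization of $F$. The blocks of $E^\top\lambda^*$ are the terms that [3, Section 3.2.1] proposes to assume small.

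### 2.2 First order separability does not imply local convergence

FOS controls first derivatives only. The following example shows that the curvature of the constraints matters too.

**Proposition 2.1.** Let $x_i=(u_i,s_i)\in[-1,1]\times[-5,5]$ for $i=1,2$, with couplings $y_i=u_i$, and let
$$f=\tfrac12\|x\|^2+s_1+s_2,\qquad g_1=\tfrac3{10}(u_1-3y_2)^2-s_1,\qquad g_2=\tfrac3{10}(u_2+3y_1)^2-s_2.$$
This problem has the unique solution $x^*=0$ and unique block minimizers. At $x^*$ it satisfies FOS, linear independence of the constraint gradients, strict complementarity, the second order sufficient condition, and (A3) with $\kappa=6$. Nevertheless the BCD-MDF iterates satisfy
$$|u_2^{k+1}|\ge\min\{1,\tfrac{81}{64}|u_2^k|\}.$$

*Proof.* Feasible points have $s_i\ge0$, so $0$ is the unique solution. There the gradient of $c_i$ is minus the unit vector along $s_i$. This gives FOS, linear independence and $\lambda^*=(1,1)$. The Hessian of the Lagrangian is at least $I$ on the whole space, and $G_1+G_2=6I$ on $T=\{s=0\}$. Each block minimizes a strictly convex function over a nonempty compact convex set.

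Put $h=\frac3{10}(u_1-3u_2)^2\le4.8$. Block 1 takes $s_1=h$ and minimizes the strictly convex function $\frac12u_1^2+h+\frac12h^2$ over $[-1,1]$. The minimizer over $\mathbb R$ satisfies
$$u_1=\frac{9(1+h)}{5+3(1+h)}\,u_2 .$$
The factor is at least $9/8$, so $|u_1^{k+1}|\ge\min\{1,\frac98|u_2^k|\}$. The same computation applies to block 2, with the opposite sign. $\square$

Hence [3, Proposition 3.3] fails when FOS is assumed at $x^*$ only. Equation (32) of that paper differentiates an identity between Lagrangian gradients that is known only at $x^*$. Requiring FOS throughout a neighborhood would exclude the example, but each $c_i$ would then depend locally on $x_i$ alone.

### 2.3 Block architectures

Damping repairs this particular example (Proposition 3.4). To find out what cannot be repaired, we allow any use of the information contained in the block problems.

**Definition 2.2 (Block architecture).** A *call* at $x\in\mathcal X$ returns the $p$ functions
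$$t\mapsto c_i(x_{1:i-1},t,x_{i+1:p}),\qquad i=1,\dots,p .$$
A *block architecture with $N$ calls* is a measurable, possibly randomized rule that makes $N$ adaptive calls and returns a point $\hat x$. It knows $F$, $\mathcal X$, the parameters of the class, a starting point $x^0$ and a bound on $\|x^0-x^*\|$. Its *error* on a problem is $(\mathbb E\|\hat x-x^*\|^2)^{1/2}$.

One call suffices to solve a block problem exactly, with any objective. The definition therefore covers BCD-MDF in any order, its parallel, damped and accelerated versions, surrogates built from the calls, and gradient-free MDF.

In all our examples the couplings are copies of local variables. On them, a block optimization with frozen couplings also costs one call, so the lower bounds apply to the BL-IRT and BL-BCD-WK architectures of [3] as well. The variants of [3] with linearized constraints evaluate cross derivatives and are not covered.

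### 2.4 The threshold of a coupling graph

Let $\vartheta$ be the Lovász number of the complement of $\Gamma$. It lies between the clique number and the chromatic number of $\Gamma$, so $\vartheta\ge2$. We use two of its characterizations.

**Theorem 2.1** ([8, Section 8] and [10, Theorem 6]).

1. There are unit vectors $v_1,\dots,v_p$ with $\langle v_i,v_j\rangle=-1/(\vartheta-1)$ for every edge $ij$ of $\Gamma$.
2. There is a real symmetric $p\times p$ matrix $A$, with $A_{ij}=0$ unless $ij$ is an edge of $\Gamma$, whose smallest eigenvalue is $-1$ and whose largest eigenvalue is $\vartheta-1$.

**Definition 2.3 (Threshold and margin).** Set
$$\kappa_\Gamma=\begin{cases}4\vartheta/(\vartheta-1)^2&\text{if }\vartheta\le3,\\ \vartheta/(\vartheta-2)&\text{if }\vartheta\ge3,\end{cases}\qquad\qquad m=1-\frac{\kappa}{\kappa_\Gamma}.$$

Note that $1<\kappa_\Gamma\le8$ and
$$\frac1{\kappa_\Gamma}=\max_{0\le r\le1}\frac{r(\vartheta-1-r)}{\vartheta},\quad\text{attained at }r=\sigma:=\min\Big\{1,\frac{\vartheta-1}2\Big\}.\tag1$$

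**Proposition 2.2.** Let $P_1,\dots,P_p$ be the projectors of an orthogonal decomposition of a Euclidean space. Let $G_i\succeq0$ satisfy $\sum_iG_i\preceq\kappa I$, and assume $G_iP_j=0$ whenever $j\ne i$ is not adjacent to $i$. Then, for every $w$,
$$\sum_i\langle P_iw,G_iw\rangle\ge-\frac{\kappa}{\kappa_\Gamma}\|w\|^2 .$$

*Proof.* By scaling, take $\kappa=1$ and $\|w\|=1$. Let $v_{jl}$ be the coordinates of the vectors of Theorem 2.1, and define
$$w^{(l)}=\sum_jv_{jl}P_jw,\qquad \tilde w_i=\sum_lv_{il}w^{(l)}=\sum_j\langle v_i,v_j\rangle P_jw .$$
Since the $v_i$ are unit vectors, the Cauchy-Schwarz inequality gives
$$\sum_i\|G_i^{1/2}\tilde w_i\|^2\le\sum_l\sum_i\|G_i^{1/2}w^{(l)}\|^2\le\sum_l\|w^{(l)}\|^2=1 .$$
In $w+(\vartheta-1)\tilde w_i$, the coefficient of $P_iw$ is $\vartheta$, and that of $P_jw$ is zero for $j$ adjacent to $i$. The remaining terms are annihilated by $G_i$. Therefore
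$$\vartheta\,G_iP_iw=G_iw+(\vartheta-1)G_i\tilde w_i .$$
Let $r=(\sum_i\langle w,G_iw\rangle)^{1/2}\le1$. Taking inner products with $w$, summing over $i$ and using Cauchy-Schwarz again, we get
$$\vartheta\sum_i\langle P_iw,G_iw\rangle\ge r^2-(\vartheta-1)r .$$
The claim follows from (1). $\square$

For a problem of Definition 2.1, let $\Pi$ be the orthogonal projector onto $T$, and set
$$M=\nabla^2F(x^*)+\sum_iP_iG_i,\qquad M_T=\Pi M|_T .$$
The matrix $M$ is the Jacobian of the stacked gradients of the block Lagrangians. In general it is not symmetric. Since $\Pi$ commutes with each $P_i$, Proposition 2.2 applies on $T$ to the operators $\Pi G_i|_T$. It yields
$$\langle w,M_Tw\rangle\ge m\|w\|^2\qquad\text{for all }w\in T.\tag2$$

## 3 Complexity of the lower level problem

### 3.1 Lower bounds for all block architectures

We now state the main result. A problem is called *convex quadratic* if $F$ is quadratic with Hessian $I$ and each block has a single constraint, which is a convex quadratic function of $x$.

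**Proposition 3.1.** Let $\beta\ge9+\sqrt p$ and $0<R\le1/2$, and consider a block architecture with $N$ calls started at $x^0=0$. In each case below there is a convex quadratic problem in $\mathcal C_\beta(\Gamma,\kappa,\delta)$, with unique block minimizers, blocks of dimension $n+1$ and $\|x^*\|=R$, on which the stated bound holds.

1. If $\kappa\ge\kappa_\Gamma$, $\delta=0$ and $n>pN$, the error is at least $R\sqrt{1-pN/n}$.
2. If $\kappa<\kappa_\Gamma$, $\delta=0$ and $n=8(N+1)^2(pN+1)$, the error is at least $\dfrac R2\Big(\dfrac{1-m}{1+m}\Big)^{N+1}$.
3. If $\kappa<\kappa_\Gamma$, $\delta=mR$ and $n>pN$, the error is at least $\dfrac\delta m\sqrt{1-pN/n}$.

The proof uses a standard property of a Haar distributed orthogonal matrix $Q\in\mathbb R^{n\times n}$.

**(H)** Make finitely many adaptive products with $Q$ or $Q^\top$. Let $\mathcal S$ be the span of the vectors $v$ for which the pair $(v,Qv)$ has been observed. Conditionally on the observations, $Q|_{\mathcal S^\perp}$ is a uniformly distributed isometry onto $(Q\mathcal S)^\perp$.

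This follows by induction on the number of products. Indeed, a uniform isometry conditioned on the image or the preimage of one vector is uniform between the orthogonal complements. The one-sided version is [4, Theorem 3.1]. The next lemma is a mean square form of [4, Theorem 3.3]. We write $e_1$ for the first coordinate vector.

**Lemma 3.1.** Let $z=RQ^\top e_1$. If $\hat z$ is computed from $k<n$ adaptive products $q\mapsto Qq$, then $\mathbb E\|\hat z-z\|^2\ge R^2(1-k/n)$.

*Proof.* We may fix the internal randomness and assume that the queries $q_1,\dots,q_k$ are orthonormal. Let $z^{(j)}$ be the component of $z$ orthogonal to $q_1,\dots,q_j$. Since $\langle z,q\rangle=R\langle e_1,Qq\rangle$, the first $j$ answers determine $z-z^{(j)}$.

By (H), conditionally on these answers, $z^{(j)}$ is uniform on a sphere of the orthogonal complement of $q_1,\dots,q_j$. Hence
$$\mathbb E\|z^{(j+1)}\|^2=\Big(1-\frac1{n-j}\Big)\mathbb E\|z^{(j)}\|^2,$$
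and $\mathbb E\|z^{(k)}\|^2=R^2(1-k/n)$. Finally $z^{(k)}$ has conditional mean zero, so $\mathbb E\|\hat z-z\|^2\ge\mathbb E\|z^{(k)}\|^2$. $\square$

*Proof of Proposition 3.1.* The classes increase with $\kappa$, so in case 1 we may take $\kappa=\kappa_\Gamma$. For later use, the first two steps are carried out for any $\kappa\in(0,9]$, whatever the sign of $m$.

*1st step: a family of convex quadratic problems.* Let $A$ be given by Theorem 2.1, and let $a$ be a unit vector with $Aa=(\vartheta-1)a$. With $\sigma$ as in (1), put
$$d=\frac{\vartheta-1-\sigma}{\vartheta}\in(0,1),\qquad\tau=\kappa d(d+\sigma).$$
Direct computation gives
$$(1-d)(\vartheta-1)=d+\sigma,\qquad\kappa d\sigma=1-m,\qquad1+\kappa d^2=m+\tau.\tag3$$

The family has three parameters: a vector $z\in\mathbb R^n$ of norm $R$, a matrix $Z\in\mathbb R^{n\times n}$ with $\|2Z-I\|\le1$, and a number $\nu\in[0,1]$. Write $x_i=(u_i,s_i)\in\mathbb R^n\times\mathbb R$, and set
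$$W=dI-(1-d)A\otimes Z,\qquad u^*=a\otimes z,\qquad\bar u_i=\sum_jA_{ij}u_j .$$
The problem is defined by
$$F(x)=\tfrac12\|x\|^2+\sum_is_i,\qquad c_i(x)=h_i(u)-s_i,\tag4$$
$$h_i(u)=\frac\kappa2\big\|(W(u-u^*))_i\big\|^2-a_i\Big\langle z,\ (1-\nu)u_i+\frac{\nu}{\vartheta-1}\bar u_i-a_iz\Big\rangle .$$
It has the form $(\mathcal P_{low})$ with couplings $y_j=u_j$, and it satisfies (A2).

Take $\mathcal X_i=[-1,1]^n\times[-\bar s,\bar s]$. Here $\bar s\ge1$ depends only on $n$ and $p$, and exceeds $|h_i|$ on $[-1,1]^{np}$ for all values of the parameters. Every block problem is then feasible and strictly convex, so its minimizer is unique.

At $x^*=(u^*,0)$ we have $c(x^*)=0$ and $\sum_i\nabla h_i(u^*)=-u^*$. Thus $x^*$ is a KKT point with $\lambda^*=(1,\dots,1)$. By convexity it is the unique solution.

To check (A3), diagonalize $A$. Then $W$ splits into blocks $dI-\gamma Z$, where $\gamma/(1-d)$ is an eigenvalue of $A$. By (3), $d-\gamma\in[-\sigma,1]$. Writing $dI-\gamma Z=(d-\frac\gamma2)I-\frac\gamma2(2Z-I)$, we find
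$$\|dI-\gamma Z\|\le\big|d-\tfrac\gamma2\big|+\big|\tfrac\gamma2\big|=\max\{|d|,|d-\gamma|\}\le1 .$$
In the $u$ variables $G_i=\kappa W^\top P_iW\succeq0$, and $G_i$ vanishes in the $s$ variables. Hence $\sum_iG_i\preceq\kappa I$.

The cross derivatives at $x^*$ come only from the linear term in $\bar u_i$. Since $\|A\|=\vartheta-1$, they satisfy $\|E\|\le\nu R$ and $E^\top\lambda^*=(-\nu u^*,0)$. This gives (A4) with $\delta=\nu R$.

The ball of center $x^*$ and radius $1/\beta$ lies in $\mathcal X$. On it, $\|\nabla F\|\le1+\sqrt p$, $\|\nabla c\|\le4$ and $\|\nabla^2c\|\le\kappa\le9$. Also $B(x^*)B(x^*)^\top\succeq I$ and $\|\lambda^*\|=\sqrt p$. So (A1) holds, and the problem belongs to $\mathcal C_\beta(\Gamma,\kappa,\nu R)$.

*2nd step: what a call reveals.* Define
$$b=(m-\nu)z+\tau(I-Z)z.\tag5$$
By (3), $(Wu^*)_i=a_i\big(dz-(d+\sigma)Zz\big)=\frac{a_i}{\kappa d}\big(b-(1-\nu)z\big)$. Consequently
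$$(W(u-u^*))_i=du_i-(1-d)Z\bar u_i-\frac{a_i}{\kappa d}\big(b-(1-\nu)z\big),$$
$$\nabla_{u_i}h_i(u)=\kappa d\big(du_i-(1-d)Z\bar u_i\big)-a_ib,\qquad\nabla^2_{u_i}h_i=\kappa d^2I .$$
A quadratic function is determined by its value, gradient and Hessian at one point, and $\|z\|=R$ is known. Expanding the square in $h_i(u)$ therefore shows that the answer to a call at $x$ is determined by $x$ and
$$b,\quad\langle z,b\rangle,\quad\text{and}\quad Zu_j,\ \ \langle z,u_j\rangle,\ \ \langle z,Zu_j\rangle\quad(j=1,\dots,p).\tag6$$

To an output $\hat x$ we associate $\hat z=\sum_ia_i\hat u_i$. Then $\|\hat x-x^*\|\ge\|\hat z-z\|$. It suffices to bound $\mathbb E\|\hat z-z\|^2$ from below for a random choice of $(z,Z)$, since some realization is at least as bad as the average.

*3rd step: cases 1 and 3.* Take $Z=I$, $\nu=m$ and $z=RQ^\top e_1$, with $Q$ Haar distributed. The defect is $\delta=mR$, which is zero in case 1. By (5), $b=0$. The data (6) reduce to the numbers $\langle z,u_j\rangle=R\langle e_1,Qu_j\rangle$. The whole run can thus be simulated with $pN$ products by $Q$, and Lemma 3.1 gives both bounds.

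*4th step: case 2.* Set
$$K=2(N+1),\qquad L=pN+1,\qquad D=2KL,\qquad\rho=\frac{\tau}{\tau+2m}.$$
Then $n=KD$. Since $\tau\ge\kappa d\sigma=1-m$, we have $\rho\ge(1-m)/(1+m)$.

Identify $\mathbb R^n$ with the $K\times D$ matrices. Let $U_0$ move each row down by one position, discarding the last row and inserting a zero first row. Let $z_0$ have rows $\xi_je_1^\top$, where $\xi$ is proportional to $(1,\rho,\dots,\rho^{K-1})$ and has norm $R$. With $Q$ Haar distributed, take
$$\nu=0,\qquad z=Qz_0,\qquad Z=\tfrac12(I+QU_0Q^\top).$$
Then $\|2Z-I\|\le1$. By (5), $b=Qb_0$, where $b_0=(m+\frac\tau2)(I-\rho U_0)z_0$. The only nonzero entry of $b_0$ is in position $(1,1)$.

The run can be simulated as follows.

- At the start, compute $Qb_0$.
- At each call, compute the $p$ vectors $Q^\top u_j$, and then the $p$ vectors $Q(U_0Q^\top u_j)$. Together with $b$, they determine (6).
- At the end, compute $Q^\top\hat z$.

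There are $L$ products with $Q^\top$. By (H), the component of each such product orthogonal to the current space $\mathcal S$ has a known norm and a uniform direction. Without changing the law of the simulation, we can generate that direction by projecting a fresh standard Gaussian $K\times D$ matrix onto $\mathcal S^\perp$. The product then lies in the span of $\mathcal S$ and this Gaussian matrix.

Let $H\subset\mathbb R^D$ be the span of all the rows of these $L$ independent Gaussian matrices. It is a uniformly distributed subspace of dimension $KL=D/2$. Let $\mathcal H$ be the space of matrices whose rows all lie in $H$. Let $\mathcal K_j$ be the space of matrices supported on the first $j$ rows.

Initially $\mathcal S\subset\mathcal K_1$. Moreover $U_0\mathcal H\subset\mathcal H$ and $U_0\mathcal K_j\subset\mathcal K_{j+1}$. By induction, $\mathcal S\subset\mathcal K_{k+1}+\mathcal H$ after $k$ calls. Therefore $Q^\top\hat z\in\mathcal K_{N+1}+\mathcal H$, and its rows of index $j>N+1$ lie in $H$. It follows that
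$$\|\hat z-z\|^2=\|Q^\top\hat z-z_0\|^2\ge\operatorname{dist}(e_1,H)^2\sum_{j>N+1}\xi_j^2=\operatorname{dist}(e_1,H)^2\,\frac{R^2\rho^K}{1+\rho^K}.$$
Since $\mathbb E\operatorname{dist}(e_1,H)^2=1/2$, we obtain $\mathbb E\|\hat z-z\|^2\ge R^2\rho^{2N+2}/4$. $\square$

**Discussion on the lower bounds.** In case 1, halving the initial error takes at least $3n/(4p)$ calls, however close the starting point is. For fixed $p$, this is the order of the cost of a complete finite difference Jacobian. Yet these problems satisfy FOS exactly, their multipliers are known, and the Hessian of their Lagrangian has condition number at most $1+\kappa_\Gamma\le9$. They ask only for the projection of a known point onto a convex set. The bounds concern the worst case, so they are compatible with the favorable benchmarks of [3].

### 3.2 Local convergence below the threshold

We now show that the threshold, the order of the rate and the constant in $\delta/m$ cannot be improved in Proposition 3.1. Near $x^*$, let $B^+=B^\top(BB^\top)^{-1}$ and $\Pi(x)=I-B^+(x)B(x)$, so that $\Pi(x^*)=\Pi$. Define
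$$V(x)=\eta\,\Pi(x)\nabla F(x)+\tfrac12B^+(x)c(x),\qquad\eta=\frac1{4\beta^2}.$$
Block $i$ of $V$ involves only $\nabla_{x_i}F$, $c_i$ and $B_i$. One call therefore evaluates $V$. The following algorithm combines gradient projection with constraint restoration [15] and an extragradient step [9].

> **Algorithm 1: Block extragradient algorithm**
>
> **Data:** $x^0$, $\beta$
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Predict, for all blocks in parallel: $\tilde x^k=x^k-V(x^k)$.
> 2. Update, for all blocks in parallel: $x^{k+1}=x^k-V(\tilde x^k)$.

**Proposition 3.2.** There are constants $r_0\in(0,1/2]$ and $C>0$, depending only on $\beta$, with the following property. Consider a problem in $\mathcal C_\beta(\Gamma,\kappa,\delta)$ with $\kappa<\kappa_\Gamma$ and $\delta\le r_0m^2$. There is a feasible point $\bar x$ such that
$$\|\bar x-x^*\|\le\frac\delta m\Big(1+\frac{C\delta}{m^2}\Big)$$
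and, whenever $\|x^0-x^*\|\le r_0m$, Algorithm 1 satisfies
$$\|x^k-\bar x\|\le5\Big(1-\frac m{16\beta^2}\Big)^k\|x^0-\bar x\|.$$

*Proof.* All implied constants depend only on $\beta$.

*1st step: linearizing $V$.* Taking the block diagonal part of a matrix does not increase its norm. So, by (A1), the smallest singular value of $B(x)$ is at least $1/(2\beta)$ for $\|x-x^*\|\le1/(2\beta^2)$. On that ball, $B^+$, $\Pi(\cdot)$ and $V$ are $C^2$, with derivatives up to order 2 of size $O(1)$.

Let $\varphi(x)=\nabla F(x)+B(x)^\top\lambda^*$. Then $\Pi(x)\nabla F(x)=\Pi(x)\varphi(x)$ and $\nabla\varphi(x^*)=M$. The KKT conditions give $\varphi(x^*)=-E^\top\lambda^*$. Using $c(x^*)=0$ and (A4), we get
$$V(x^*)=-\eta\,\Pi E^\top\lambda^*,\qquad\nabla V(x)=J+O(\delta+\|x-x^*\|),\tag7$$
where $J=\eta\Pi M+\frac12(I-\Pi)$.

For every $w$,
$$\Big\|\sum_iP_iG_iw\Big\|^2\le\sum_i\beta^2\|\lambda_i^*\|^2\|w\|^2\le\beta^4\|w\|^2 .$$
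Hence $\|M\|\le2\beta^2$, $\|\eta M\|\le1/2$ and $\|J\|\le1/\sqrt2$.

*2nd step: the linearized iteration contracts.* In the decomposition $T\oplus T^\perp$,
$$J=\begin{bmatrix}X&Y\\0&\frac12I\end{bmatrix},\qquad\Lambda:=I-J+J^2=\begin{bmatrix}I-X+X^2&(X-\frac12I)Y\\0&\frac34I\end{bmatrix},$$
where $X=\eta M_T$ and $\|X\|,\|Y\|\le1/2$. For $w\in T$, put $w'=w-Xw$. By (2) and $2\eta m\le3/4$,
$$\begin{aligned}\|(I-X+X^2)w\|^2&=\|w\|^2-2\langle w',Xw'\rangle+\|X^2w\|^2-\|Xw\|^2\\&\le\|w\|^2-2\eta m\big(\|w'\|^2+\|Xw\|^2\big)\\&\le(1-\eta m)\|w\|^2 .\end{aligned}$$
Introduce the norm $|w|=\|\Pi w\|+4\|(I-\Pi)w\|$, which satisfies $\|w\|\le|w|\le5\|w\|$. For every $w$,
$$|\Lambda w|\le\Big(1-\frac{\eta m}2\Big)\|\Pi w\|+\frac72\|(I-\Pi)w\|\le\Big(1-\frac{\eta m}2\Big)|w| .$$

*3rd step: the nonlinear iteration contracts.* Let $\Phi(x)=x-V(x-V(x))$. By (7), when $\delta+\|x-x^*\|$ is small,
$$\nabla\Phi(x)=\Lambda+O(\delta+\|x-x^*\|),\qquad|\Phi(x^*)-x^*|=O(\delta).$$
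Choose $r_1$ small enough, and then $r_0\le r_1/5$ small enough, both depending only on $\beta$. On the ball $\{|x-x^*|\le r_1m\}$, the map $\Phi$ is then Lipschitz for $|\cdot|$ with constant $1-\eta m/4$. Moreover $|\Phi(x^*)-x^*|\le\eta r_1m^2/4$, so $\Phi$ maps this ball into itself.

The Banach fixed point theorem gives a fixed point $\bar x$, the announced rate, and $\|\bar x-x^*\|=O(\delta/m)$.

*4th step: locating the limit.* The point $\tilde x=\bar x-V(\bar x)$ satisfies $V(\tilde x)=0$. For $r_0$ small enough, (7) gives $\|\nabla V\|\le0.8$ on the segment $[\bar x,\tilde x]$. Hence
$$\|V(\bar x)\|=\|V(\bar x)-V(\tilde x)\|\le0.8\|V(\bar x)\|,$$
and $V(\bar x)=0$. Multiplying by $B(\bar x)$ gives $c(\bar x)=0$.

Put $w=\bar x-x^*$. By (7),
$$Jw=\eta\,\Pi E^\top\lambda^*+O(\delta^2/m^2).$$
Projecting on $T^\perp$ gives $(I-\Pi)w=O(\delta^2/m^2)$. Projecting on $T$ then gives $M_T\Pi w=\Pi E^\top\lambda^*+O(\delta^2/m^2)$. By (2), $\|M_T^{-1}\|\le1/m$. We conclude that $\|w\|\le\delta/m+O(\delta^2/m^3)$. $\square$

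To combine the two propositions, fix $\Gamma$ and $\beta\ge9+\sqrt p$. For a block architecture with $N$ calls, consider its worst error over all problems of $\mathcal C_\beta(\Gamma,\kappa,\delta)$, of any dimension, and all starting points with $\|x^0-x^*\|\le R$. Let $\mathcal E_N(\kappa,\delta,R)$ be the infimum of this quantity over the architectures.

**Corollary 3.1.**

1. If $\kappa\ge\kappa_\Gamma$ and $0<R\le1/2$, then $\mathcal E_N(\kappa,0,R)=R$ for every $N$.
2. If $\kappa<\kappa_\Gamma$ and $0<R\le r_0m$, then
$$\frac12\Big(\frac{1-m}{1+m}\Big)^{N+1}\le\frac{\mathcal E_N(\kappa,0,R)}R\le5\Big(1-\frac m{16\beta^2}\Big)^{\lfloor N/2\rfloor}.$$
3. If $\kappa<\kappa_\Gamma$, $0<R\le r_0m$ and $0<\delta\le mR$, then
$$\frac\delta m\le\lim_{N\to\infty}\mathcal E_N(\kappa,\delta,R)\le\frac\delta m\Big(1+\frac{C\delta}{m^2}\Big).$$

*Proof.* The lower bounds follow from Proposition 3.1. In cases 1 and 3 we let $n\to\infty$, and in case 3 we use the radius $\delta/m\le R$. For the upper bounds, return $x^0$ in case 1, and otherwise run Algorithm 1, which uses two calls per iteration. $\square$

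For $m\le1/2$ we have $\log\frac{1+m}{1-m}\le4m$. The optimal dimension-free number of calls for a relative error $\varepsilon<1$ thus lies between
$$\frac1{4m}\log\frac1{2\varepsilon}-1\qquad\text{and}\qquad2\Big\lceil\frac{16\beta^2}m\log\frac5\varepsilon\Big\rceil .$$

### 3.3 Variants

#### 3.3.1 With a nondegenerate fixed point

The problems used in case 1 of Proposition 3.1 exploit a singular $M_T$. One might hope to recover a dimension-free cost by assuming that $M_T$ has a bounded inverse. Under FOS, invertibility of $M_T$ means that the stacked KKT equations of the blocks have a nonsingular Jacobian at the solution. Above the threshold, a lower bound linear in $n$ persists under this assumption.

**Proposition 3.3.** Let $\kappa>\kappa_\Gamma$ and $\beta\ge9+\sqrt p$. There is $\alpha>0$, depending only on $\Gamma$ and $\kappa$, with the following property. Let $0<R\le\alpha$ and $n>2pN+1$. Every block architecture with $N$ calls, started at $0$, has error at least $R\sqrt{1-(2pN+1)/n}$ on some convex quadratic problem of $\mathcal C_\beta(\Gamma,\kappa,0)$ with blocks of dimension $n+1$, $\|x^*\|=R$ and $\|M_T^{-1}\|\le1/\alpha$.

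*Proof.* We may decrease $\kappa$ to any value above $\kappa_\Gamma$. So assume $\kappa\le9$, $|m|\le1/2$ and $\epsilon:=-m/\tau\in(0,1/2]$. In the family (4), take
$$\nu=0,\qquad Z=(1-\epsilon)I+\epsilon Q,\qquad z=RQ^\top e_1,$$
with $Q$ Haar distributed. Then $\|2Z-I\|\le1$, and (5) gives $b=mQz=mRe_1$. The data (6) follow from the products $Qb$, $Qu_j$ and $Q(Zu_j)$. Lemma 3.1 with $k=2pN+1$ gives the error bound.

It remains to bound $M_T^{-1}$. The matrix $M$ equals $I+\kappa dW$ in the $u$ variables and $I$ in the $s$ variables. Diagonalizing $A$ splits $I+\kappa dW$ into the blocks
$$(1+\kappa d^2)I-\kappa d(1-d)\mu Z,$$
where $\mu$ is an eigenvalue of $A$. For $\mu=\vartheta-1$, the block equals $mQ$ by (3). For any other $\mu$, it tends to $\kappa_\Gamma d(1-d)(\vartheta-1-\mu)I$ as $\kappa\downarrow\kappa_\Gamma$, uniformly in $n$ and $Q$. So, for $\kappa$ close enough to $\kappa_\Gamma$, the smallest singular value of $I+\kappa dW$ is $|m|$.

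Finally, $T=\{(w,\Delta w)\}$, where $(\Delta w)_i=-a_i\langle z,w_i\rangle$ and $\|\Delta\|\le R$. In the coordinates $w$, the bilinear form of $M_T$ has matrix $I+\kappa dW+\Delta^\top\Delta$. The smallest singular value of $M_T$ is therefore at least $(|m|-R^2)/(1+R^2)$. This is at least $\alpha:=|m|/2$ when $R\le\alpha$. $\square$

#### 3.3.2 A proximal variant of the BCD-MDF algorithm

Below the threshold, a small change to the algorithm of [3] restores its local convergence.

**Proposition 3.4.** Consider a problem in $\mathcal C_\beta(\Gamma,\kappa,0)$ with $\kappa<\kappa_\Gamma$. In BCD-MDF, add $\frac\omega2\|t-x_i^k\|^2$ to the objective of block $i$, and let this block return its local minimizer near $x_i^*$. For $\omega$ large enough, the iteration is well defined near $x^*$ and converges locally linearly to $x^*$.

*Proof.* Since $E=0$, the pair $(x_i^*,\lambda_i^*)$ is a KKT pair of block $i$ when the current point is $x^*$. By (A1) and (A3), it satisfies linear independence, strict complementarity and the second order sufficient condition. Under these conditions, Fiacco's theorem [5, Theorem 2.1] gives a locally unique primal-dual solution that is $C^1$ in the parameters and keeps the same active set. One sweep is thus a $C^1$ map $\Phi_\omega$ fixing $x^*$.

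Let $w^+=\nabla\Phi_\omega(x^*)w$. Differentiating the active constraints gives $w^+\in T$, so it suffices to study $\nabla\Phi_\omega(x^*)$ on $T$. Let $M_L$ be the block lower triangular part of $M_T$, diagonal included. For $w\in T$, differentiating the stationarity conditions and projecting on $T$ gives
$$\omega(w^+-w)+M_Lw^++(M_T-M_L)w=0 .$$
Hence $w^+=w-(\omega I+M_L)^{-1}M_Tw$. By (2), as $\omega\to\infty$,
$$\|w^+\|^2\le\big(1-2m/\omega+O(\omega^{-2})\big)\|w\|^2 .$$
For large $\omega$, the spectral radius of $\nabla\Phi_\omega(x^*)$ is less than 1. Local linear convergence follows from Ostrowski's theorem [13, Section 10.1]. $\square$

## 4 Application

### 4.1 Thresholds of common coupling structures

The number $\vartheta$ can be computed by a semidefinite program whose size depends only on $p$. It is explicit when the clique and chromatic numbers agree, and for the pentagon [10].

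| Coupling graph | $\vartheta$ | $\kappa_\Gamma$ |
|---|---|---|
| Two disciplines, as in the Sellar problem | $2$ | $8$ |
| Any chain, star or other bipartite graph | $2$ | $8$ |
| Ring of five disciplines | $\sqrt5$ | $(5+3\sqrt5)/2\approx5.85$ |
| Three fully coupled disciplines, as in Sobieski's SSBJ | $3$ | $3$ |
| $p\ge3$ fully coupled disciplines | $p$ | $p/(p-2)$ |

A star has the same threshold as a single pair, whatever its number of leaves. The threshold of a fully coupled system decreases to 1 as $p$ grows.

### 4.2 A sharp monotonicity criterion for games

Proposition 2.2 also applies outside MDO. Let player $i$ have a $C^2$ cost $J_i$, depending only on $x_i$ and on its neighbors in $\Gamma$. Assume that each $J_i-\frac12\|x_i\|^2$ is convex in $x$, and that $\nabla^2\sum_iJ_i\preceq(1+\kappa)I$.

The Jacobian of the pseudo-gradient $(\nabla_{x_i}J_i)_i$ is $I+\sum_iP_iG_i$, with $G_i=\nabla^2J_i-P_i$. For $\kappa<\kappa_\Gamma$, the game is therefore strongly monotone with modulus $m$.

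This modulus is optimal for every $\Gamma$. Indeed, for $J_i=\frac12\|u_i\|^2+\frac\kappa2\|(Wu)_i\|^2$ with $Z=I$, the Jacobian is $I+\kappa dW$. It has the eigenvalue $m$ on the vectors $a\otimes z$.

## 5 Conclusion

For the regular and tangentially convex problems considered here, first order separability allows local convergence without cross derivatives, at a dimension-free cost, exactly when $\kappa<\kappa_\Gamma$. Below the threshold, the margin $m=1-\kappa/\kappa_\Gamma$ governs both the cost near the threshold and the effect of a small violation of separability. From the threshold on, no coordination of the block optimizations avoids a worst-case cost that grows with the block size.

The convergence results are local and assume a known active set. A global counterpart remains open. So does the exact threshold for directed coupling graphs, for which the underlying undirected graph gives only a sufficient condition.
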